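\documentclass{amsart}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Cu}{\mathcal{C}}
\newcommand{\In}{\mathcal{I}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\LL}{\mathcal{L}}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{The Size Of Finite Approximations To Coherent Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper determines how many probabilities are needed to replace an arbitrary
credal set on $n$ states, if choice from every menu of at most $k+1$ options is
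to be preserved up to relative error $\epsilon$. For $n\ge k2^{k+2}$ the answer is
$\epsilon^{-b+o(1)}$ with $b=n-2-(n-1-k)/2^k$, and a condition on $n$ exponential
in $k$ is necessary for this formula. The same exponent gives the sample size
needed for Monte-Carlo approximation. Adding missing probabilities one at a time
can cost one further power of $1/\epsilon$, and no more. The proofs rest on a
lower bound for ordered incidences between points and affine subspaces.
\end{abstract}

\maketitle

\section{Introduction}

A decision maker who entertains a set of probabilities, a credal set, may keep
every option that maximises expected utility for at least one of them
\cite{levi}. The resulting choice function depends on the set itself, and not
just on its convex hull \cite{kss}. To compute with it, we would like to replace
the credal set by a small finite set that serves for all decision problems at
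once.

Troffaes \cite{troffaes} bounded the error of such a replacement. On $n$ states,
his construction uses a grid of order $\epsilon^{-(n-1)}$ probabilities. He showed
that extreme points suffice for pairwise choice, and asked how large a random
sample from the credal set must be in general. For menus of two options, the
approximation theory of convex bodies \cite{bi,dudley} gives the optimal order
$\epsilon^{-(n-2)/2}$. With three or more options we can no longer pass to the
convex hull.

This paper finds the optimal exponent for menus of any fixed size $k+1$, given
enough states. It is
\begin{equation}\label{eq:b}
  b=n-2-\frac{n-1-k}{2^k},
\end{equation}
both for the best finite approximation and for random sampling
(Theorem~\ref{thm:main} and Table~\ref{tab}). So each further option halves the
distance between the exponent and $n-2$. Geometrically, this extends the exponent
of Bronshtein, Ivanov and Dudley from half-spaces to intersections of $k$
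half-spaces.

The closest earlier work is in incidence geometry. Cohen, Pohoata and Zakharov
\cite{cpz} proved that at most $\delta^{-3/2-o(1)}$ points of the unit square can
each lie on a line passing at distance $\delta$ or more from all the others, and
Pohoata \cite{pohoata} proved that this exponent is sharp. We need such a bound in
arbitrary codimension, and for \emph{sequences}, in which each subspace has to
avoid only the earlier points. The order is what captures the one-sided nature
of optimality.

Section~\ref{sec:choice} turns approximate choice into a geometric question.
Section~\ref{sec:boxes} collects tools, and Section~\ref{sec:inc} proves the
incidence theorems. Section~\ref{sec:main} derives the main result, and
Section~\ref{sec:concl} discusses what remains open. Three technical proofs are
given in appendices.

\section{Choice Functions and Tests}\label{sec:choice}

Let $\Omega$ have $n$ states. We identify a probability $P$ with the vector
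$p\in\R^{n-1}$ of its first $n-1$ masses. A \emph{credal set} $\M$ is any
non-empty set of probabilities. Fix $k\ge1$. A \emph{menu} is a set $D$ of at most
$k+1$ options, with a gamble $f_d\colon\Omega\to\R$ for each $d\in D$. As in
\cite{troffaes}, put $R_D=\max_d(\max f_d-\min f_d)$, and for $\gamma\ge0$ let
\[
 \opt^\gamma(D,\M)=\Bigl\{d\in D\colon(\exists P\in\M)
 \Bigl(\max_{d'\in D}E_P(f_{d'}-f_d)\le\gamma R_D\Bigr)\Bigr\}.
\]

\begin{definition}
A set $\NN$ of probabilities \emph{$\epsilon$-covers} $\M$ if
$\opt^\gamma(D,\M)\subseteq\opt^{\gamma+\epsilon}(D,\NN)$ for all menus $D$ and
all $\gamma\ge0$. It \emph{$\epsilon$-approximates} $\M$ if each of the two sets
$\epsilon$-covers the other. Let $N(n,k,\epsilon)$ be the least $N$ such that
every credal set has an $\epsilon$-approximation with at most $N$ elements.
\end{definition}

Errors add when covers are composed, and $\NN$ covers $\M$ precisely when it
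covers each element of $\M$. An approximation need not be a subset of $\M$.

A \emph{test at $p$} is a map $u(p')=\Xi(p'-p)$, where $\Xi$ is a $k\times(n-1)$
matrix with entries in $[-2,2]$. We write $\max u$ for its largest coordinate.

\begin{lemma}\label{lem:tests}
If $\NN$ does not $\epsilon$-cover $P$, then some test at $p$ has
$\max u>\epsilon$ throughout $\NN$. Conversely, if some test at $p$ has
$\max u>4\epsilon$ throughout $\NN$, then $\NN$ does not $\epsilon$-cover $P$.
\end{lemma}
\begin{proof}
We may assume $\NN\neq\emptyset$. If $d$ lies in $\opt^\gamma(D,\{P\})$ but not in
$\opt^{\gamma+\epsilon}(D,\NN)$, then $R_D>0$. Take the coordinates
$(E_{P'}-E_P)(f_{d'}-f_d)/R_D$ for $d'\ne d$, padded with zeros. Conversely, each
coordinate of a test is the expectation of a gamble of range at most $4$. In the
menu formed by these gambles and the zero gamble, the latter is optimal for $P$
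and is not $\epsilon$-optimal for $\NN$.
\end{proof}

\begin{definition}
A set of probabilities is \emph{$\epsilon$-exposed} if at each of its points there
is a test with $\max u>\epsilon$ at all its other points. The largest size of such
a set is $\ex(\epsilon)$.
\end{definition}

We shall see that $\ex(\epsilon)$ governs both approximation and sampling. Most of
the work goes into bounding it from above.

\section{Flags, Boxes, and Energies}\label{sec:boxes}

Fix an integer $m\ge1$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend
on the dimensions and on other fixed data, such as exponents, kernels, and a
bounded set carrying the measures. Throughout, $\det$ is the absolute value of the
determinant, and $\|\nu\|$ is the total mass of $\nu$.

A \emph{flag} is a triple $X=(x,t,S)\in\R^m\times\R^k\times\R^{k\times m}$. It
stands for the point $(x,t)$ and the affine subspace of slope $S$ through it. The
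offset of the point of $X'$ from the subspace of $X$ is
\[
 U(X,X')=t'-t-S(x'-x).
\]
Flags form a group $G_k$ under $XX'=(x+x',t+t'+Sx',S+S')$, and
$X^{-1}X'=(x'-x,U(X,X'),S'-S)$.

A \emph{shape} $z=(a,g)$, with $a>0$ and $g\in GL_k(\R)$, acts by the automorphism
$zX=(ax,agt,gS)$. Let $Q=\{|x|<1,|t|<1,\|S\|<1\}$. The \emph{zoom} by $z$ at $X$ is
the map $X'\mapsto z(X^{-1}X')$. The preimage of $Q$ under it is a \emph{box} of
shape $z$, and the preimage of $MQ$ is the \emph{$M$-dilate} of that box. Zooming
multiplies $U$ by $ag$, and takes boxes of shape $z'z$ to boxes of shape $z'$.

The left translates of the half-open unit cube by flags with integer entries
partition $G_k$. Their images under $z^{-1}$ are the \emph{cells} of shape $z$. A
cell lies in a bounded dilate of the box of the same shape at any of its points,
and is covered by $O(1)$ such boxes. For $M\ge2$, an $M$-dilate meets $M^{O(1)}$
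cells. All of this is clear for $z=(1,I)$, and so holds for every $z$. Define
\[
 \En_c(\nu,z)=\sum_{A\text{ cell of shape }z}\nu(A)^{1+c},\qquad\En=\En_1.
\]
These \emph{energies}, and upper bounds for the measure of boxes, change by bounded
factors if $\nu$ is translated, or if $z$ is replaced by $z'z$ with $z'$ in a
fixed compact set. We use this freely. Also,
\begin{equation}\label{eq:dil}
 (\nu\times\nu)\{z(X^{-1}X')\in MQ\}\lesssim M^{O(1)}\En(\nu,z).
\end{equation}

\subsection{Weights}

Write $g\preceq g'$ if $|gu|\le|g'u|$ for all $u$, and $g\precsim g'$ if this holds
up to a constant. For any $g,g'$ there are an invertible $W$ and positive diagonal
$\Lambda,\Lambda'$ with $|gu|=|\Lambda Wu|$ and $|g'u|=|\Lambda'Wu|$. Put
$g\vee g'=\max(\Lambda,\Lambda')W$ and $g\wedge g'=\min(\Lambda,\Lambda')W$. Up to a
factor $\sqrt2$, these are the least upper and greatest lower bounds for $\preceq$.
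The product of their determinants is $\det g\det g'$.

Let $j_1(g)\ge\dots\ge j_k(g)$ be the logarithms of the singular values of $g$, and
let $\Cu(g)=\{g'\colon\max_l|j_l(g')-j_l(g)|\le1\}$. Haar measure $dg$ on
$GL_k(\R)$ is invariant on both sides. In the coordinates $j_l$ it has density
proportional to $\prod_{l<l'}\sinh(j_l-j_{l'})$ \cite[Prop.~5.28]{knapp}, so
$\Cu(g)$ has measure comparable to
\[
 v(g)=\exp\sum_l(k+1-2l)j_l(g).
\]

Fix $\kappa>4(k-1)$. A \emph{weight} is a function
$\omega(g)=\exp\sum_l\beta_lj_l(g)$ with $\beta_{l+1}-\beta_l\ge\kappa$ for all
$l<k$. The next lemma is proved in Appendix~\ref{app:weights}.

\begin{lemma}\label{lem:weights}
Let $\omega$ be a weight.
\begin{enumerate}[(a)]
\item $\omega(hg)\ge\omega(h)\omega(g)$, and the same holds for $v\omega$.
\item $\omega(g\vee g')\,\omega(g\wedge g')\gtrsim\omega(g)\omega(g')$.
\item Suppose $j_l(g')=j_l(g)+O(1)$ for all $l$, and let
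$e^q=\det g/\det(g\wedge g')$. Then (b) holds with an extra factor $e^{\kappa q}$
on the right. For given $g$, the set of such $g'$ with $q\le q_0$ has measure
$O((1+q_0)^ke^{2(k-1)q_0})$.
\end{enumerate}
\end{lemma}

It follows that a typical flag lies in few boxes of nearly maximal measure, so that
summing over all orientations of a shape costs only a constant factor. The
argument resembles the uniqueness proof for the canonical filtration of a lattice
\cite{grayson}.

\begin{lemma}\label{lem:few}
Fix $c$ with $4(k-1)/\kappa<c\le1$. Suppose that all boxes of shape $(a,g)$ have
$\nu$-measure at most $M/\omega(g)$, whenever the singular values of $g$ lie
between the least and the largest singular value of $g_0$. Then
\[
 \int_{\Cu(g_0)}\En_c(\nu,(a,g))\,dg\lesssim\|\nu\|\,(M/\omega(g_0))^c.
\]
\end{lemma}
\begin{proof}
Let $y\ge0$. Call a cell of shape $(a,g)$, with $g\in\Cu(g_0)$, heavy if its
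measure is at least $e^{-y}M/\omega(g_0)$. Fix such a cell $A$, and
$g'\in\Cu(g_0)$. The heavy cells $A'$ of shape $(a,g')$ that meet $A$ lie in a
bounded dilate of one box of shape $(a,g\wedge g')$. So there are
$O(e^y\omega(g_0)/\omega(g\wedge g'))$ of them. Each has
$\nu(A\cap A')\lesssim M/\omega(g\vee g')$. By Lemma~\ref{lem:weights}(c),
\[
 \sum_{A'}\nu(A\cap A')\lesssim\min(1,e^{2y-\kappa q})\,\nu(A),
\]
and the integral of the right side over $g'$ is $O(K_y\nu(A))$, where
$K_y=(1+y)^{k+1}e^{4(k-1)y/\kappa}$.

Let $H(X)$ be the measure of the set of $g$ whose cell at $X$ is heavy. We have
shown $\int H^2d\nu\lesssim K_y\int H\,d\nu$. By Cauchy--Schwarz,
$\int H\,d\nu\lesssim K_y\|\nu\|$. Now group the cells by their measure, and use
$\sum_{y=0}^\infty e^{-cy}K_y<\infty$.
\end{proof}

\subsection{Counting Incidences}

An \emph{ordered measure} is a finite measure on $G_k\times\R$, whose flags lie in
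a fixed bounded set, and whose second coordinate, \emph{time}, has no atoms. We
suppress time, and write $X'<X$ if $X'$ is earlier than $X$. Only this order
matters. So before taking weak limits, we always reparametrise time to be uniform
on $[0,1]$. Integrals of continuous functions over $\{X'<X\}$ are then weakly
continuous.

A \emph{kernel} is a real Schwartz function $\phi$ on $\R^k$ with compactly
supported Fourier transform. There is a kernel $\phi_+\ge0$ which is at least $1$
on any prescribed ball. There is also a kernel $\phi_-$ of positive integral lying
below the indicator of the unit ball: take $(1-|u|^2)\phi(u)^2$ for a sufficiently
concentrated kernel $\phi$ with $|\phi|\le1$.

Let $X\mapsto F_X$ be measurable, with finitely many values in $GL_k(\R)$, and with
$I\precsim F_X\preceq\bar F$ for some $\bar F$. Put
\[
 \In(\nu,\phi,F)=\iint_{X'<X}\det F_X\;\phi(F_XU(X,X'))\,d\nu\,d\nu.
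\]
Fix a smooth even $\chi$, equal to $1$ for $|\lambda|\le1$ and to $0$ for
$|\lambda|\ge2$. For integers $\sigma\ge0$, let
\[
 \In_\sigma=\iint_{X'<X}\int\chi(e^{-\sigma}\lambda)\,\hat\phi(F_X^{-T}\lambda)\,
 e^{2\pi i\lambda\cdot U(X,X')}\,d\lambda\,d\nu\,d\nu.
\]
Then $|\In_\sigma|\lesssim e^{k\sigma}\|\nu\|^2$, and $\In_\sigma=\In$ for large
$\sigma$. The following inequality is of the high--low type
\cite{roth,gsw,cpz}, and is proved in Appendix~\ref{app:hl}.

\begin{lemma}\label{lem:hl}
Let $F_\sigma=\bar F\wedge e^\sigma I$ and
$\HH_\sigma=\{h\colon I\precsim h\precsim F_\sigma,\ \|h\|\gtrsim e^\sigma\}$, with
suitable constants. Then
\[
 |\In_\sigma-\In_{\sigma-1}|\lesssim\sigma(\PP_\sigma\LL_\sigma)^{1/2}
 +e^{-\sigma}\|\nu\|^2,
\]
where
\[
 \PP_\sigma=e^{m\sigma}\det F_\sigma\;\En(\nu,(e^\sigma,e^{-\sigma}F_\sigma)),
 \qquad
 \LL_\sigma=\int_{\HH_\sigma}\det h\;\En(\nu,(1,h))\,dh.
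\]
The same bound holds if the restriction $X'<X$ is dropped.
\end{lemma}

By enlarging $\bar F$, we may always take $F_\sigma=e^\sigma I$. We do so except in
the proof of Theorem~\ref{thm:seq}.

\section{Ordered Incidences}\label{sec:inc}

\subsection{Spread Measures}

Call a shape $z=(a,g)$ \emph{expanding} if $a\ge1$ and $g\succeq I$. Put
$|z|=\log a+\log\det g$, and
\[
 \omega_{\alpha,\beta}(z)=a^\alpha\exp\sum_l(\beta+(l-1)\kappa)j_l(g).
\]

\begin{definition}
A pair $(\alpha,\beta)$ is \emph{large} if $\alpha+\beta>m+k+1$. An ordered measure
is \emph{$(\alpha,\beta)$-spread} if every box of expanding shape $z$ has measure
at most $1/\omega_{\alpha,\beta}(z)$. It is \emph{null} if
\[
 \Theta(\nu,\delta)=\delta^{-k}(\nu\times\nu)\{X'<X,\ |U(X,X')|\le\delta\}
\]
tends to zero with $\delta$.
\end{definition}

This extends the planar regularity condition of \cite{cpz}. Boxes are open, so weak
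limits of spread measures are spread. Restrictions and zooms of null measures are
null. A bounded set meets $O(a^{m+k}(\det g)^{m+1})$ cells of expanding shape
$(a,g)$. Hence a non-zero spread measure has $\alpha\le m+k$ and $\beta\le m+1$. If
the pair is large, it follows that $\alpha>k$ and $\beta>1$.

\begin{lemma}\label{lem:density}
For a large pair, there are $c_0>0$ and a weakly continuous function $\varrho\ge0$
on the spread measures such that
\[
 \In(\nu,\phi,F)=\varrho(\nu)\textstyle\int\phi+O(e^{-c_0T})
 \quad\text{whenever all }F_X\succsim e^TI.
\]
Moreover,
$\varrho(\nu)-O(\delta^{c_0})\lesssim\Theta(\nu,\delta)\lesssim
\varrho(\nu)+O(\delta^{c_0})$. In particular, $\nu$ is null precisely when
$\varrho(\nu)=0$.
\end{lemma}
\begin{proof}
We have $\PP_\sigma\lesssim e^{(m+k-\alpha)\sigma}$. The set $\HH_\sigma$ is covered
by $O(\sigma^k)$ sets $\Cu(h)$. As $\beta>1$, Lemma~\ref{lem:few} gives
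$\LL_\sigma\lesssim\sigma^ke^{(1-\beta)\sigma}$. So $\In-\In_\sigma$ decays
exponentially in $\sigma$, uniformly in $\nu$ and $F$.

Define $\varrho_\sigma(\nu)$ like $\In_\sigma$, but without the factor $\hat\phi$.
It is weakly continuous, and
$\In_\sigma=\varrho_\sigma\int\phi+O(e^{(k+1)\sigma-T})$. Letting $T\to\infty$ shows
that $\varrho_\sigma$ converges uniformly, at an exponential rate, to a limit
$\varrho$. Taking $\sigma=\lfloor T/(2k+2)\rfloor$ gives the first claim. For the
others, use $\phi_\pm$ and $F=I/\delta$.
\end{proof}

\begin{theorem}\label{thm:inc}
For every large pair $(\alpha,\beta)$ there is a $C$ such that
$\Theta(\nu,\delta)\gtrsim\|\nu\|^C$ for all $(\alpha,\beta)$-spread $\nu$ and all
$0<\delta\le1$.
\end{theorem}

The idea is that an extremal counterexample must have nearly full boxes of two
incomparable shapes. Where these cross, the constraints in at least one direction
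of $\R^k$ are met as often as they should be. Induction takes care of the other
directions.

\begin{proof}
We use induction on $k$, keeping $m$ and $\kappa$ fixed. For $k=0$ we have
$\Theta=\|\nu\|^2/2$. Let $k\ge1$.

For a box $B$, let $\nu^B$ be the zoom of $\nu|_B$ onto $Q$, scaled to mass $1/2$.
Call $B$, of shape $z$, \emph{best} for a function $\tilde\omega$ if it maximises
$\nu(B)\tilde\omega(z)$, within a factor $2$, among boxes of expanding shape. In
that case
\begin{equation}\label{eq:best}
 \nu^B(B')\le\tilde\omega(z)/\tilde\omega(z'z)
 \quad\text{for boxes $B'$ of expanding shape $z'$.}
\end{equation}
If $\tilde\omega=\omega_{\alpha',\beta'}$, then $\nu^B$ is
$(\alpha',\beta')$-spread by Lemma~\ref{lem:weights}(a).

\smallskip\noindent\emph{Step 1: an extremal counterexample.}
It suffices to show that no large pair has a non-zero null spread measure. Indeed,
suppose this is so. Take $\eta>0$ such that $(\alpha-\eta,\beta-\eta)$ is large, and
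let $B$ be best for $\tilde\omega=\omega_{\alpha-\eta,\beta-\eta}$. By weak
compactness and Lemma~\ref{lem:density}, $\Theta(\nu^B,\delta)\gtrsim1$ for small
$\delta$, and hence for all $\delta\le1$. Also
$e^{-\eta|z|}\ge\nu(B)\tilde\omega(z)\gtrsim\|\nu\|$ and
$\tilde\omega(z)\le e^{O(|z|)}$, so $\nu(B)\gtrsim\|\nu\|^{O(1)}$. The theorem then
follows from $\Theta(\nu,\delta)\ge\nu(B)^2\Theta(\nu^B,\delta)$.

Assume therefore that the set $\mathcal S$ of large pairs with a non-zero null
spread measure is not empty. By \eqref{eq:best}, these measures can be taken of mass
$1/2$ on $Q$. The set $\mathcal S$ is bounded. By weak compactness and
Lemma~\ref{lem:density}, it is closed within the set of large pairs. So, for small
$\eta>0$, the function $\Phi=\alpha+\beta+\eta\alpha^2$ has a maximum on
$\mathcal S$, at which $\mu=1+2\eta\alpha\in[1,2]$. Fix a maximising pair, its
function $\omega=\omega_{\alpha,\beta}$, and a null spread measure $\nu$ of mass
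$1/2$.

\smallskip\noindent\emph{Step 2: two families of nearly full boxes.}
Fix $\eta_1>0$ such that $(\alpha-2\eta_1,\beta-2\eta_1)$ is large. Let
$\theta\in(0,\eta_1/3)$ be small, and let $Y$ be large in terms of $\theta$. Implied
constants will depend on neither $\theta$ nor $Y$. Put
\[
 \ell(z)=\log a-\mu\log\det g,\qquad
 \omega_\pm(z)=\omega(z)e^{\pm\theta\ell(z)-\theta^3|z|}.
\]
The functions $\omega_\pm$ belong to the large pairs
$(\alpha\pm\theta-\theta^3,\beta\mp\mu\theta-\theta^3)$. At both of these, $\Phi$
exceeds its maximum on $\mathcal S$ by $\eta\theta^2+O(\theta^3)$. So neither lies
in $\mathcal S$.

Let $\nu'$ be a restriction of $\nu$ of mass at least $1/10$. For $\nu'$, choose a
box $B$, of shape $z$, that is best for $\omega_\pm(z)e^{-\eta_1(|z|-Y)_+}$. By
\eqref{eq:best}, the null measure $\nu'^B$ is
$(\alpha-2\eta_1,\beta-2\eta_1)$-spread, and obeys the bound $1/\omega_\pm(z')$ for
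$|z'|\le Y-|z|$. Hence $Y-|z|$ is bounded above in terms of $\theta$: otherwise, a
weak limit would put the pair of $\omega_\pm$ in $\mathcal S$. Comparing $B$ with
boxes of shape $(1,I)$ gives
\[
 1\ge\nu'(B)\omega(z)\gtrsim
 \exp\bigl(\mp\theta\ell(z)+\theta^3|z|+\eta_1(|z|-Y)_+\bigr).
\]
Consequently
\begin{equation}\label{eq:tilt}
 \pm\ell(z)\ge\theta^2Y/2,\qquad
 \bigl||z|-Y\bigr|\lesssim\theta|\ell(z)|,\qquad
 \nu'(B)\omega(z)\gtrsim e^{-\theta|\ell(z)|}.
\end{equation}
As $|\ell(z)|\le2|z|$, we also have $|z|\le2Y$.

Starting from $\nu$, remove such boxes until the remaining mass is below $1/10$.
The pieces removed form a finite disjoint family. Call its members $A_1$ when the
sign is $+$, and $A_2$ when it is $-$. Consider the elements that lie in some $A_1$,
outside the earliest tenth of it, and also in some $A_2$. They have mass at least
$1/4$. Each of them has two shapes $z_i=(a_i,g_i)$, and we put
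\[
 g_0=g_1\wedge g_2,\qquad z_0=(a_2,g_0),\qquad z_3=(a_1,g_1\vee g_2).
\]
There is a subset $E$ of these elements, of mass at least $Y^{-O(1)}$, on which
$\log a_1$, $\log a_2$, and all $j_l(g_i)$ for $i=0,1,2$, vary by at most $1$.
Passing to bounded dilates, we treat $a_1$ and $a_2$ as constant on $E$. Let
$\omega_i$ be the common order of $\omega(z_i)$ on $E$, for $i=0,1,2$.

Put $s=\log(a_1/a_2)$ and $s'=\log(\det g_2/\det g_1)$. Then
$s+\mu s'=|\ell(z_1)|+|\ell(z_2)|$ and $s-s'=|z_1|-|z_2|$, up to $O(1)$. Write
$\lessapprox$ for inequality up to a factor $e^{O(\theta s)}$. By \eqref{eq:tilt},
on $E$ we have
\begin{equation}\label{eq:E}
 s\gtrsim\theta^2Y,\quad \det(g_2g_0^{-1})\ge e^{s/2},\quad \nu(E)\gtrapprox1,\quad
 1/\omega_i\lessapprox\nu(A_i)\lesssim1/\omega_i\quad(i=1,2).
\end{equation}

\smallskip\noindent\emph{Step 3: how the boxes cross.}
Let $X'\in E\cap A_1\cap A_2$. Say that $g$ \emph{fits} $X'$ if
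$g_0/2\preceq g\preceq2g_0$. For such $g$, zoom by $(a_2,g)$, and put $h=g_2g^{-1}$
and $F^0=h\wedge e^sI$. Note that $F^0\succsim I$ depends only on $g$ and $A_2$. The
identity
\[
 U(X,X'')=U(X,X')+U(X',X'')+(S'-S)(x''-x')
\]
shows that, in the zoomed coordinates,
\begin{equation}\label{eq:move}
 |hU(X,X')|\lesssim1,\quad|U(X,X'')-U(X,X')|\lesssim e^{-s}
 \qquad(X\in A_2,\ X''\in A_1).
\end{equation}
We also claim that
\begin{equation}\label{eq:cross}
 \nu(A_1\cap A_2)\lessapprox\omega_0\det F^0\;\nu(A_1)\nu(A_2).
\end{equation}
To see this, take coordinates in which $g_0=I$, $g_1=\diag(e^{j'_l})$ and
$g_2=\diag(e^{j_l})$, with $\min(j_l,j'_l)=0$. After the zoom by $z_3$ at $X'$, the
set $A_1\cap A_2$ has bounded $x$ and $S$, and
$|t_l|\lesssim e^{\min(j_l,s+j'_l)}=e^{\min(j_l,s)}$. So it is covered by
$O(\det F^0)$ boxes of shape $z_3$. Lemma~\ref{lem:weights}(b) gives
$\omega(z_3)\gtrsim\omega_1\omega_2/\omega_0$, and \eqref{eq:cross} follows from
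\eqref{eq:E}.

\smallskip\noindent\emph{Step 4: a common base.}
The orientation of $g_0$ may vary over $E$, and we must fix it. For a cell $A$ of
shape $(a_2,g)$, let $E_{g,A}$ consist of the elements of $E\cap A$ that $g$ fits.
We show that
\begin{equation}\label{eq:base}
 \nu(E_{g,A})\gtrapprox1/\omega_0\quad\text{for some }g\text{ and }A.
\end{equation}
All relevant $g$ lie in a union $\Cu$ of $O(1)$ sets $\Cu(\cdot)$, on which
$\omega(a_2,g)\asymp\omega_0$. Write $\int_{g,A}$ for $\int_{\Cu}dg\sum_A$, so that
$\int_{g,A}\nu(E_{g,A})\asymp\nu(E)$. Let $A^*$ be a bounded dilate of a box at $A$,
large enough to contain every $A_1$ and $A_2$ meeting $E_{g,A}$. For fixed $g$,
these sets have bounded overlap. Let $\nu_{g,A}$ be the zoom of $\nu|_{A^*}$,
without any scaling of mass.

Set $F_X=F^0$ on each $A_2$ meeting $E_{g,A}$, and $F_X=I$ elsewhere. Consider
$\In(\nu_{g,A},\phi_+,F)$ without the restriction $X'<X$. By \eqref{eq:move}, each
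pair for which $A_1\cap A_2$ meets $E_{g,A}$ contributes at least
$\det F^0\,\nu(A_1)\nu(A_2)$ to it. By \eqref{eq:cross} and Lemma~\ref{lem:hl}, for
every $\sigma_0$,
\begin{equation}\label{eq:split}
 \nu(E_{g,A})/\omega_0\lessapprox e^{k\sigma_0}\nu(A^*)^2
 +\sum_{\sigma>\sigma_0}\sigma(\PP_\sigma\LL_\sigma)^{1/2},
\end{equation}
where $\PP_\sigma$ and $\LL_\sigma$ refer to $\nu_{g,A}$.

Lemma~\ref{lem:few} gives
$\int_{g,A}\PP_\sigma\lesssim e^{(m+k-\alpha)\sigma}/\omega_0$. To treat
$\LL_\sigma$, let $\bar\En(g)$ be the mean of $\En(\nu,(a_2,gO))$ over orthogonal
$O$. It varies by a bounded factor on $\Cu(g)$. So Lemma~\ref{lem:few} gives
$\bar\En(g)\lesssim1/(v(g)\omega(a_2,g))$ for $g\succsim I$. As $\Cu$ is invariant
under rotations, Lemma~\ref{lem:weights}(a) yields, for $h'\in\HH_\sigma$,
\[
 \int_{\Cu}\En(\nu,(a_2,h'g))\,dg=\int_{\Cu}\bar\En(h'g)\,dg
 \lesssim\frac1{v(h')\,\omega(1,h')\,\omega_0}.
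\]
Hence $\int_{g,A}\LL_\sigma\lesssim\sigma^ke^{(1-\beta)\sigma}/\omega_0$. By
Cauchy--Schwarz, the sum in \eqref{eq:split} has integral
$O(e^{-c_1\sigma_0}/\omega_0)$, for some fixed $c_1>0$.

Take $\sigma_0=\lceil C_1\theta s\rceil$ with $C_1$ a large constant. Then the pairs
$(g,A)$ for which that sum is the larger term in \eqref{eq:split} carry at most half
of $\int_{g,A}\nu(E_{g,A})$. All other pairs have
$\nu(E_{g,A})\lessapprox\omega_0\nu(A^*)^2$. Fix $c<1$ as in Lemma~\ref{lem:few},
and let $M=\sup\nu(E_{g,A})$. Integrating over these other pairs gives
\[
 1\lessapprox M^{(1-c)/2}\,\omega_0^{(1+c)/2}\int_{g,A}\nu(A^*)^{1+c}
 \lesssim(M\omega_0)^{(1-c)/2}.
\]
This proves \eqref{eq:base}.

\smallskip\noindent\emph{Step 5: the contradiction.}
Fix $g$ and $A$ as in \eqref{eq:base}, and write $E'=E_{g,A}$. Since
$\nu(A^*)\lesssim1/\omega_0$, the number of sets $A_2$ meeting $E'$ is
$\lessapprox\omega_2/\omega_0$. Discard those whose share of $E'$ is less than half
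the average. There remain $\gtrapprox\omega_2/\omega_0$ sets, each with
$\nu(A_2\cap E')\gtrapprox1/\omega_2$.

Fix one of them. Work in the zoomed coordinates of Step~3, rotated so that
$|hu|=|\diag(e^{j_l})u|$ with $j_l=j_l(h)\ge-O(1)$. Let $T=s/(3k)$, and let $r$ be
the number of $l$ with $j_l\ge T$. By \eqref{eq:E}, $r\ge1$.

Zoom $\omega_2\nu|_{A_2\cap E'}$ further by $(1,\diag(e^{j_l}))$. Up to a constant
factor, the result is $(\alpha,\beta)$-spread. Now delete the first $r$ rows of $t$
and $S$. Within a bounded set, the preimage of a box of expanding shape $(a,g')$ in
$G_{k-r}$ is covered by $O(a^r)$ boxes of shape $(a,I\oplus g')$. So we obtain a
measure on $G_{k-r}$, of mass $\gtrapprox1$, which is $(\alpha-r,\beta)$-spread up to
a constant factor. This pair is large for $k-r$. For $X\in A_2\cap E'$, let
\[
 W(X)=\{X'\in A_2\cap E'\colon X'<X,\ |U_l(X,X')|\le e^{-T-j_l}\text{ for all }l>r\}.
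\]
The induction hypothesis gives
$\int\nu(W(X))\,d\nu(X)\gtrapprox e^{-(k-r)T}/\omega_2^2$.

By \eqref{eq:cross}, the sets $A_1$ that meet $W(X)$ have total mass
$\gtrapprox\nu(W(X))\,\omega_2/(\omega_0\det F^0)$. By the choice of $E$, the
earliest tenth of each of them precedes $X$. On $A_2$, let $F_X$ now be diagonal,
with entries $e^{\min(j_l,s)}$ for $l\le r$ and $e^{T+j_l}$ for $l>r$. Then
\[
 e^TI\precsim F_X\preceq e^sI,\qquad\det F_X=e^{(k-r)T}\det F^0,
\]
and \eqref{eq:move} gives $|F_XU(X,X'')|\lesssim1$ for $X''$ in these sets $A_1$.

Do this for each remaining $A_2$, and put $F_X=e^TI$ elsewhere. Each of these sets
contributes $\gtrapprox1/(\omega_0\omega_2)$ to the ordered count, so
\[
 \In(\omega_0\nu_{g,A},\phi_+,F)\ge e^{-O(\theta s)}.
\]
But $\omega_0\nu_{g,A}$ is null, and spread up to a constant factor. By
Lemma~\ref{lem:density}, the left side is $O(e^{-c_0s/(3k)})$. For small $\theta$
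and large $Y$, this is a contradiction.
\end{proof}

\subsection{Separated Sequences}

A sequence $X_1,\dots,X_N$ of flags is \emph{separated} if $|U(X_i,X_{i'})|>1$
whenever $i'<i$. Nothing is required for $i'>i$.

\begin{theorem}\label{thm:seq}
Assume $m>(k-1)2^{k+2}$. Fix $\zeta>0$, and let
\[
 \beta_l=1+\zeta+m2^{l-1-k},\qquad\omega(g)=\exp\sum_l\beta_lj_l(g).
\]
If $\|ag\|\le1$, then every separated sequence in a box of shape $(a,g)$ has length
$O(1/\omega(ag))$.
\end{theorem}
\begin{proof}
The function $\omega$ is a weight for $\kappa=m2^{-k}$. The automorphism $(a,I/a)$
preserves $U$, so the greatest length depends only on $ag$. Call it $N(ag)$. It is
finite, since a sufficiently small box holds at most one term. We use induction on
$k$; for $k=0$, the length is at most $1$.

Suppose $N\omega$ is unbounded. For each $R$, choose $g$ maximising $N(g)\omega(g)$,
within a factor $2$, among matrices with singular values in $[1/R,1]$. Then
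$N(g)\omega(g)\to\infty$ as $R\to\infty$. After a rotation, $g=\diag(e^{-y_l})$ with
$0=y_0\le y_1\le\dots\le y_k$.

We claim that $y_1\to\infty$. If $y_1$ is bounded, the box is covered by $O(1)$ boxes
within each of which $|U_1|\le1/2$. In each of them, delete the first row of $t$ and
$S$, and double the other rows. This gives a separated sequence in $G_{k-1}$. The
exponents for $k-1$ are $\beta_2,\dots,\beta_k$, so induction gives
$N(g)\omega(g)\lesssim1$. This proves the claim.

Zoom a longest sequence onto $Q$. Give its terms mass $1/N(g)$ each, spread over
consecutive intervals of time, and call the result $\nu_R$. By the choice of $g$,
\begin{equation}\label{eq:glob}
 \nu_R(B)\le2\omega(g)/\omega(ahg)\quad\text{for boxes $B$ of shape $(a,h)$,}
\end{equation}
whenever $ahg$ has its singular values in $[1/R,1]$. Pass to a subsequence with a weak
limit $\nu$. Put $\alpha=\sum_l\beta_l$. By Lemma~\ref{lem:weights}(a), $\nu/2$ is
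$(\alpha,\beta_1)$-spread. As $\alpha+\beta_1=m+k+1+(k+1)\zeta$,
Theorem~\ref{thm:inc} shows that $\varrho(\nu)=\lim\varrho_\sigma(\nu)$ is positive.

Apply Lemma~\ref{lem:hl} to $\nu_R$ with $F_X=\bar F=g^{-1}$, so that
$F_\sigma=\diag(e^{\min(\sigma,y_l)})$. The set $\HH_\sigma$ is empty unless
$\sigma\le y_k+O(1)$. By \eqref{eq:glob},
\[
 \PP_\sigma\lesssim\exp\Bigl(m\sigma-\sum_l(\beta_l-1)\min(\sigma,y_l)\Bigr).
\]
The set $\HH_\sigma g$ is covered by $O(\sigma^k)$ sets $\Cu(\cdot)$. Applying
Lemma~\ref{lem:few} to the sequence before zooming, we get
\[
 \LL_\sigma\lesssim\sigma^k\sup_{h\in\HH_\sigma}
 \exp\Bigl(-\sum_l(\beta_l-1)\bigl(j_l(hg)-j_l(g)\bigr)\Bigr).
\]
To bound the last sum from below, multiply $h$ by a constant so that $h\succeq I$.
Then replace all its singular values but the largest by $1$, which can only decrease
the sum. Now $(hg)^Thg-g^Tg$ is positive semidefinite of rank at most one, and
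$\|hg\|\lesssim1$. By interlacing of eigenvalues,
\[
 0\le j_l(hg)-j_l(g)\le y_l-y_{l-1}+O(1),
\]
and these increments add up to $\sigma+O(1)$. Since $\beta_l$ increases with $l$, the
sum is at least $\int_0^{\min(\sigma,y_k)}\psi-O(1)$, where $\psi=\beta_l-1$ on
$(y_{l-1},y_l]$.

Apart from the factor $\sigma^k$, the logarithm of our bound for
$\PP_\sigma\LL_\sigma$ therefore has slope
\[
 m-\sum_{l'\ge l}(\beta_{l'}-1)-(\beta_l-1)=-(k-l+2)\zeta\le-2\zeta
\]
on $(y_{l-1},y_l]$. Hence
$|\In_\sigma-\In_{\sigma-1}|\lesssim\sigma^{k+1}e^{-\zeta\sigma}+e^{-\sigma}$,
uniformly in $R$. Take the kernel $\phi_-$. For fixed $\sigma$ we have
$\In_\sigma\to\varrho_\sigma(\nu)\int\phi_-$, because $y_1\to\infty$. It follows that
\[
 \In(\nu_R,\phi_-,g^{-1})\to\varrho(\nu)\textstyle\int\phi_->0.
\]
By separation, however, only pairs consisting of the same term twice contribute
positively. So this count is at most $1/(N(g)\det g)\le1/(N(g)\omega(g))$, which tends
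to zero.
\end{proof}

\section{Approximate Choice}\label{sec:main}

From now on $m=n-1-k$, and $b$ is given by \eqref{eq:b}. The exponents of
Theorem~\ref{thm:seq} then add up to $b+1+k\zeta$. All asymptotics are for
$\epsilon\to0$, with $n$ and $k$ fixed.

\subsection{Exposed Sets}

For the upper bound, we stack translates of an exposed set to form a much longer
separated sequence.

\begin{lemma}\label{lem:upper}
Assume $m>(k-1)2^{k+2}$. Then $\ex(\epsilon)\le\epsilon^{-b-o(1)}$. Moreover, if at
each term of a sequence of probabilities there is a test with $\max u>\epsilon$ at all
earlier terms, then its length is at most $\epsilon^{-b-1-o(1)}$.
\end{lemma}
\begin{proof}
In each test, raise the singular values of $\Xi$ that are below $\epsilon/4$ to
$\epsilon/4$. The inequalities then hold with $\epsilon/2$. Choose $k$ columns of $\Xi$
with the largest determinant, forming a matrix $g$. At the cost of a constant factor,
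these are the same columns for all points. Call the corresponding coordinates $t$, and
the others $x$. By Cramer's rule, $u(p')=gU(X,X')$, where $X=(p,S)$ and the entries of
$S$ lie in $[-1,1]$. The singular values $\eta_1\le\dots\le\eta_k$ of $g$ satisfy
$\epsilon\lesssim\eta_l\lesssim1$.

For a sequence, we thus have $|U(X,X')|\gtrsim\epsilon$ whenever $X'$ is earlier than
$X$. Zoom by $(1,CI/\epsilon)$ for a large constant $C$, and apply
Theorem~\ref{thm:seq}. This proves the second claim.

For an exposed set, divide the points into classes. In each class, all matrices $g'$
satisfy $\|g'g^{-1}-I\|\le1/(2k)$, for one representative $g$. The matrices lie in
$O(\log^k(1/\epsilon))$ sets $\Cu(\cdot)$. By comparing Haar measures, each of these
sets needs $O(v(g))=O(\prod_l\eta_l^{1-k})$ classes.

Fix a class, and let $w=g^{-1}(1,\dots,1)^T$. For every $g'$ in the class, all
coordinates of $g'w$ are at least $1/2$. For each integer
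$0\le i\le\eta_1/\epsilon$, form a copy of the flags of the class, with $t$ replaced by
$t+i\epsilon w$. All copies lie in a bounded set. List them in order of decreasing $i$.
Suppose that $X'$, in copy $i'$, precedes $X$, in copy $i$. Let $u$ and $g'$ be the test
and matrix from which $X$ came, and let $p'$ be the point from which $X'$ came. Then
\[
 g'U(X,X')=u(p')+(i'-i)\epsilon\,g'w.
\]
As $i'\ge i$, this vector has a coordinate of at least $\epsilon/2$. So the zoom by
$(1,4g/\epsilon)$ makes the list a separated sequence. By Theorem~\ref{thm:seq}, the size
of the class is at most a constant times
\[
 \frac{\epsilon}{\eta_1}\prod_l(\eta_l/\epsilon)^{\beta_l}
 \lesssim\epsilon^{-b-k\zeta}\prod_l\eta_l^{k-1},
\]
where we used $\beta_l-1\ge k-1$. Sum over the classes, and let $\zeta\to0$.
\end{proof}

The lower bound uses the following lemma, proved in Appendix~\ref{app:nf}.

\begin{lemma}\label{lem:nf}
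For all integers $m\ge1$ and $k\ge0$, the closure of $Q$ in $G_k$ contains
$\delta^{-(m+k-m/2^k)+o(1)}$ flags with $|U(X,X')|\ge\delta$ for all $X\ne X'$.
\end{lemma}

\begin{lemma}\label{lem:lower}
If $n\ge k+2$, then $\ex(\epsilon)\ge\epsilon^{-b+o(1)}$, and there are sequences as in
Lemma~\ref{lem:upper} of length $\epsilon^{-b-1+o(1)}$. If $n\ge k+1\ge3$, then also
$\ex(\epsilon)\ge\epsilon^{-b'+o(1)}$, where $b'=n-1-(n-k)/2^{k-1}$.
\end{lemma}
\begin{proof}
It suffices to work in a bounded subset of $\R^{n-1}$, with bounded coefficients and
margins comparable to $\epsilon$, and then to rescale. For $V\in\R^{k-1}$, put
$V^+=(V_1,\dots,V_{k-1},-\sum_lV_l)$, so that $\max V^+\gtrsim|V|$. The last claim
follows from Lemma~\ref{lem:nf} with parameters $m+1$ and $k-1$, using the tests
$U(X,\cdot)^+$.

For the first claim, apply Lemma~\ref{lem:nf} with parameters $m$ and $k-1$, and
$\delta=\sqrt\epsilon$. Its flags $X$ have points $q\in\R^{n-2}$ with $|q|\le2$. Let $y$
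range over a maximal $5\delta$-separated subset of the unit ball of $\R^{n-2}$, and take
the points
\[
 p(y,q)=(y+\delta q,\ |y|^2+2\delta\,y\cdot q).
\]
Their number has exponent $\frac12(n-2)+\frac12(n-2-m2^{1-k})=b$. At $p(y,q)$, use the
test whose coordinates are $u_0+V_l^+$, where for $(\xi,\tau)\in\R^{n-2}\times\R$,
\[
 u_0(\xi,\tau)=\tau-2y\cdot\xi+|y|^2,\qquad V(\xi,\tau)=\delta\,U(X,(\xi-y)/\delta).
\]
At $p(y',q')$ we have $u_0=|y'-y|^2+2\delta(y'-y)\cdot q'$. This is at least $5\epsilon$
if $y'\neq y$. If $y'=y$ and $q'\ne q$, then $u_0=0$ and $|V|\ge\epsilon$. So the set is
exposed with margin $\gtrsim\epsilon$.

Every coordinate of these tests has slope $1$ in $\tau$. Translating the set by
$i\epsilon$ in that direction, for $0\le i\le1/\epsilon$, and listing the copies by
decreasing $i$, gives the required sequence.
\end{proof}

\subsection{Optimal, Random, and Greedy Approximation}

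No sample can represent parts of a credal set that the sampling distribution hardly
visits. So we ask that a sample cover a further draw with high probability. This single
event concerns all menus at once, including menus chosen after seeing the draws.

\begin{lemma}\label{lem:sample}
Let $P_0,\dots,P_N$ be independent draws from any distribution on probabilities. The
chance that $\{P_1,\dots,P_N\}$ fails to $\epsilon$-cover $P_0$ is at most
$\ex(\epsilon)/(N+1)$. For some distribution, it is at least $1-N/\ex(4\epsilon)$.
Moreover, for $\epsilon<1/2$,
\[
 \frac{\ex(16\epsilon)}{\log(1/\epsilon)}\lesssim N(n,k,\epsilon)
 \lesssim\ex(\epsilon/2)\log(1/\epsilon),
\]
and the upper bound is achieved by subsets of the credal set.
\end{lemma}
\begin{proof}
We use the usual leave-one-out argument (compare \cite{gw}). The events involved are
semialgebraic, hence measurable. By Lemma~\ref{lem:tests}, the draws not covered by the
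other $N$ are distinct and form an $\epsilon$-exposed set. Symmetry gives the first
bound. For the second, draw uniformly from a largest $4\epsilon$-exposed set; then $P_0$
is covered only if it occurs in the sample.

By Lemma~\ref{lem:tests}, $p'$ $\epsilon$-covers $p$ whenever $|p-p'|_1\le\epsilon/2$. So
$\M$ is $\epsilon/2$-covered by a subset of size $O(\epsilon^{1-n})$. Sample
$2\ex(\epsilon/2)$ points uniformly from that subset. Some such sample
$\epsilon/2$-covers at least half of it. Repeating this on the uncovered points
$O(\log(1/\epsilon))$ times gives the upper bound.

Finally, take a largest $16\epsilon$-exposed set. Approximate each of its non-empty
subsets by at most $N(n,k,\epsilon)$ probabilities. Round these to a fixed net of size
$O(\epsilon^{1-n})$, to get $2\epsilon$-approximations. Two subsets with the same rounded
approximation $4\epsilon$-cover each other, so they are equal by
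Lemma~\ref{lem:tests}. Hence
$2^{\ex(16\epsilon)}-1\le(C\epsilon^{1-n})^{N(n,k,\epsilon)}$.
\end{proof}

\begin{theorem}\label{thm:main}
Assume $n-1-k>(k-1)2^{k+2}$, and let $b=n-2-(n-1-k)/2^k$. For menus of at most $k+1$
options on $n$ states, the following hold.
\begin{enumerate}[(i)]
\item $N(n,k,\epsilon)=\epsilon^{-b+o(1)}$, and the approximation can be taken inside the
credal set.
\item Fix $\eta\in(0,1)$. The least sample size that $\epsilon$-covers a further draw with
probability at least $1-\eta$, for every sampling distribution, is $\epsilon^{-b+o(1)}$.
\item The longest sequence of probabilities in which no term is $\epsilon$-covered by its
predecessors has length $\epsilon^{-b-1+o(1)}$.
\end{enumerate}
The three lower bounds hold for all $n\ge k+2$.
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:upper} and~\ref{lem:lower} give $\ex(\epsilon)=\epsilon^{-b+o(1)}$. So (i)
and (ii) follow from Lemma~\ref{lem:sample}. Their claims about sequences, together with
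Lemma~\ref{lem:tests}, give (iii).
\end{proof}

Part (iii) describes the natural procedure that waits for a menu on which the current
approximation fails, and then adds a probability witnessing the failure. It bounds the
total number of failures, however the menus and witnesses are chosen.

\begin{table}[ht]
\begin{tabular}{l|cccc}
 options & $2$ & $3$ & $4$ & $5$\\ \hline
 exponent $b$ & $(n-2)/2$ & $(3n-5)/4$ & $(7n-12)/8$ & $(15n-27)/16$\\
 proved for & $n\ge3$ & $n\ge20$ & $n\ge69$ & $n\ge198$
\end{tabular}
\caption{The optimal exponent of $1/\epsilon$ (see Theorem~\ref{thm:main}). The first
column is classical. A grid has exponent $n-1$.}\label{tab}
\end{table}

A condition on $n$ cannot be avoided. In Lemma~\ref{lem:lower} we have $b'>b$ precisely
when $n-1-k<2^k-2$, so the formula is false in that range. The smallest such case can be
settled too.

\begin{corollary}
For three options on three states, $N(3,2,\epsilon)=\epsilon^{-3/2+o(1)}$.
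\end{corollary}
\begin{proof}
Here $b'=3/2$. For the upper bound, note that in the plane each test is non-positive along
some ray from its point. After passing to a quarter of an exposed set, and permuting and
reflecting coordinates, all these rays have direction $(1,S)$ with $|S|\le1$. List the
points by decreasing first coordinate. Then $|U(X,X')|\gtrsim\epsilon$ for all earlier
$X'$. Apply Theorem~\ref{thm:seq} with $m=k=1$, and then Lemma~\ref{lem:sample}.
\end{proof}

\section{Conclusion and Remarks}\label{sec:concl}

The saving that pairwise choice offers over a grid survives for larger menus, but it
roughly halves with every option added. With $k\ge\log_2n$, the exponent already exceeds
$n-3$. The lower bound in Lemma~\ref{lem:sample} counts distinct choice functions, so no
other way of storing a credal set can achieve a smaller exponent.

These are worst-case statements, for fixed $n$ and $k$. The proof uses compactness and
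gives no explicit rate for the $o(1)$ terms. For convex credal sets, \v Skulj
\cite{skulj} bounds the errors of finite approximations of lower previsions, and
$\epsilon$-kernels \cite{ahv} provide efficient algorithms for the pairwise case.

The problem is not solved for all $n$. Theorem~\ref{thm:main} needs about $4k$ times as
many states as the necessary condition above. Below its threshold, for $n\ge k+2$, we know
only that the exponent lies between $\max(b,b')$ and $n-1$, an interval of length less
than $4k$. I conjecture that the lower value is correct. This range includes, for $n=4$ and
$k=3$, the analogous problem for points and lines in $\R^3$, for which Maldague, Wang and
Zakharov \cite{mwz} obtained a power saving.

\appendix

\section{Inequalities For Singular Values}\label{app:weights}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Let $J_r=j_1+\dots+j_r$, so that
\[
 \log\omega=\beta_kJ_k-\sum_{r<k}(\beta_{r+1}-\beta_r)J_r.
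\]
As $e^{J_r}$ is the norm of the $r$th exterior power, $J_r(hg)\le J_r(h)+J_r(g)$, with
equality for $r=k$. This proves (a) for $\omega$. It also proves it for $v\omega$, whose
exponents have gaps at least $\kappa-2>0$ when $k\ge2$.

Let $L_y(g)=\log\det(g\vee e^yI)=\sum_l\max(j_l(g),y)$. Then $L_y(g)\ge J_r(g)+(k-r)y$ for
every $r$, with equality if $y$ is $j_r(g)$ or $j_{r+1}(g)$. Let $y\ge y'$. Up to
constants, the join of $g\vee e^yI$ and $g'\vee e^{y'}I$ dominates $(g\vee g')\vee e^yI$,
and their meet dominates $(g\wedge g')\vee e^{y'}I$. Taking determinants,
\[
 L_y(g\vee g')+L_{y'}(g\wedge g')\le L_y(g)+L_{y'}(g')+O(1).
\]
Take $y=j_r(g)$ and $y'=j_r(g')$, exchanging $g$ and $g'$ if necessary. We get
\[
 J_r(g\vee g')+J_{r'}(g\wedge g')\le J_r(g)+J_{r'}(g')+O(1)\qquad(r'=r,\ r-1).
\]
Put $\delta_r=J_r(g)+J_r(g')-J_r(g\vee g')-J_r(g\wedge g')$, so that $\delta_k=0$. The case
$r'=r$ gives $\delta_r\ge-O(1)$, which proves (b). Under the hypothesis of (c), the case
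$r'=r-1$ gives $\delta_r\ge j_r(g)-j_r(g\wedge g')-O(1)$. Summing over $r$, we find
$\sum_r\delta_r\ge q-O(1)$, which gives the factor $e^{\kappa q}$.

Finally, $g'g^{-1}$ has the singular values of $\Lambda'\Lambda^{-1}$. So
$\sum_l|j_l(g'g^{-1})|=2q+O(1)$, and $v(g'g^{-1})\lesssim e^{2(k-1)q}$. For $q\le q_0$,
these matrices lie in $O((1+q_0)^k)$ sets $\Cu(\cdot)$.
\end{proof}

\section{The Ordered High--Low Inequality}\label{app:hl}

\begin{proof}[Proof of Lemma~\ref{lem:hl}]
Let $K_X$ be the function on $\R^k$ with Fourier transform
\[
 \hat K_X(\lambda)=\bigl(\chi(e^{-\sigma}\lambda)-\chi(e^{1-\sigma}\lambda)\bigr)
 \hat\phi(F_X^{-T}\lambda).
\]
We first show that, for any two measures on the fixed bounded set,
\begin{equation}\label{eq:bil}
 \Bigl|\iint K_X(U(X,X'))\,d\nu_1(X)\,d\nu_2(X')\Bigr|^2
 \lesssim\LL_\sigma(\nu_1)\,\PP_\sigma(\nu_2).
\end{equation}
Take a kernel $w$ on $\R^m$ which is at least $1$ on the range of $x$. Put
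\[
 f(x',t')=w(x')\int K_X(t'-t-S(x'-x))\,d\nu_1(X).
\]
The integral in \eqref{eq:bil} equals $\int f\,d\rho$, where $\rho$ is the image of
$\nu_2/w$ under $X'\mapsto(x',t')$. The support of $\hat f$ lies in
$Z=\{(\xi,\lambda)\colon|\xi|\lesssim e^\sigma,\ |F_\sigma^{-T}\lambda|\lesssim1\}$. So the
left side of \eqref{eq:bil} is at most $\|f\|_2^2\int_Z|\hat\rho|^2$.

Convolve $\rho$ with the uniform probability density on a small multiple of
$\{|x|\le e^{-\sigma},|F_\sigma t|\le1\}$. The transform of this density is $\gtrsim1$ on
$Z$. So Plancherel's theorem and \eqref{eq:dil} give
$\int_Z|\hat\rho|^2\lesssim\PP_\sigma(\nu_2)$.

Next, write $o=t-Sx$. Then $\|f\|_2^2=\iint\Gamma(X,X')\,d\nu_1\,d\nu_1$, where
\[
 \Gamma(X,X')=\int\hat K_X(\lambda)\,\overline{\hat K_{X'}(\lambda)}\;
 \widehat{w^2}\bigl((S-S')^T\lambda\bigr)\,e^{2\pi i\lambda\cdot(o'-o)}\,d\lambda.
\]
For a given pair, choose $h$ with
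\[
 |h^{-T}\lambda|^2=|e^{-\sigma}\lambda|^2+|F_X^{-T}\lambda|^2+|F_{X'}^{-T}\lambda|^2
 +|(S-S')^T\lambda|^2.
\]
Then $I\precsim h\precsim F_\sigma$ and $\|h(S'-S)\|\le1$. As a function of $h^{-T}\lambda$,
the amplitude in $\Gamma$ has bounded support and bounded derivatives of each order. It
vanishes unless $|\lambda|\gtrsim e^\sigma$, so $\Gamma=0$ unless
$\|h\|\gtrsim e^\sigma$. Since $U(X,X')=o'-o+(S'-S)x'$, integration by parts gives, for any
fixed $C$,
\[
 |\Gamma(X,X')|\lesssim\det h\;(1+|hU(X,X')|)^{-C}.
\]
Up to constants, these bounds persist if $h$ is multiplied on the left by an element of a
fixed compact neighbourhood of $I$. Therefore
\[
 |\Gamma(X,X')|\lesssim\sum_{M=2,4,8,\dots}M^{-C}\int_{\HH_\sigma}
 \det h\;\mathbf 1\{(1,h)(X^{-1}X')\in MQ\}\,dh.
\]
For large $C$, \eqref{eq:dil} now gives $\|f\|_2^2\lesssim\LL_\sigma(\nu_1)$. This proves
\eqref{eq:bil}, and with it the lemma without the order.

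For the order, we use the dyadic decomposition of Rademacher and Menshov. Make time uniform
on $[0,1]$. The set $\{X'<X\}$ is the disjoint union, over dyadic intervals, of the product
sets where $X'$ lies in the left half and $X$ in the right half. Energies are superadditive
in the measure. So, by \eqref{eq:bil} and Cauchy--Schwarz, each generation of intervals
contributes $O((\PP_\sigma\LL_\sigma)^{1/2})$. The generations after the first
$2(k+1)\sigma$ have total mass at most $e^{-(k+1)\sigma}\|\nu\|^2$, and
$|K_X|\lesssim e^{k\sigma}$.
\end{proof}

\section{Flags From Number Fields}\label{app:nf}

The case $m=k=1$ of Lemma~\ref{lem:nf} is Pohoata's theorem \cite{pohoata}, which builds on
\cite{hpvz}. We apply his use of the trace and the norm to $k$ blocks of digits.

\begin{proof}[Proof of Lemma~\ref{lem:nf}]
For $k=0$, one flag suffices. Otherwise, let $\mathcal O$ be the ring of integers of a
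totally real field of degree $r$, viewed inside $\R$. Real cyclotomic fields provide
arbitrarily large $r$. On vectors over $\mathcal O$, use the positive definite integral form
$\langle y,y'\rangle=\Tr(y\cdot y')$, with norm $\|\cdot\|$.

Let $T$ be the $2^k$th power of a large integer. Put $D_l=T^{1-2^{1-l}}$ and
$L_l=T^{2^{-l}}$, so that $D_lL_l=D_{l+1}$ and $D_lL_l^2=T$. Choose
$y_1,\dots,y_k\in\mathcal O^m$ with $\|y_l\|\le L_l/8$, and $t\in\mathcal O^k$ with
$\|t\|\le T$. Put $x_l=\sum_{i\le l}D_iy_i$, so that $\|x_l\|\le D_{l+1}/4$. Form the flag
$(x_k,t,S)$, where $S$ has rows $2y_l$. The $k$ integers
\[
 \Tr t_l-D_l\|y_l\|^2-2\langle y_l,x_{l-1}\rangle
\]
are $O(T)$. So they are constant on a family of $\gtrsim T^{r(m+k-m/2^k)-k}$ choices.

Take two different choices from this family. If $y_l=y'_l$ for all $l$, then
$U=t'-t\neq0$. Otherwise, let $l$ be the largest index with $y_l\ne y'_l$. Then
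$U_l=t'_l-t_l-2y_l\cdot(x'_l-x_l)$, and
\[
 \Tr U_l=D_l\|y'_l-y_l\|^2+2\langle y'_l-y_l,x'_{l-1}\rangle>0,
\]
because $\|y'_l-y_l\|\ge1$. In both cases, some coordinate of $U$ is a non-zero algebraic
integer all of whose conjugates are $O(T)$. Its field norm is a non-zero integer, so
$|U|\gtrsim T^{1-r}$.

The automorphism $(1/T,I/T)$ moves the flags into the closure of $Q$, with
$|U|\gtrsim T^{-r-1}$. Consecutive values of $T$ have bounded ratio. So for all small
$\delta$ we obtain the exponent $(r(m+k-m/2^k)-k)/(r+1)$. Let $r\to\infty$.
\end{proof}

\end{document}
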